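# A wiring criterion decides when feedback alignment converges in linear networks with one hidden layer

Claude

*Autonomous unpublished manuscript*

**Feedback alignment trains a network by returning errors through a fixed matrix $B$. Its original convergence theorem assumes that every forward connection exists, whereas neural circuits are sparse. Here we determine which connections a linear network needs. Take one hidden layer, a dense first layer with uniform learning rates, and almost any $B$. Continuous-time feedback alignment then minimizes every smooth convex loss that attains its minimum, from every initial state, if and only if the output wiring admits a matrix $U$ with $UB$ symmetric and positive definite. A dual criterion characterizes time-averaged convergence for every $B$ and every wiring of both layers, when inputs may be duplicated. A version of the sufficient condition holds at any depth. When each of $n$ outputs reads its own $\alpha n$ hidden neurons with Gaussian feedback, the guarantee has a sharp threshold at $\alpha=3/4$ as $n\to\infty$.**

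A neuron deep in a circuit can learn from a downstream error only if that error reaches it in a usable form. Backpropagation delivers it through an exact copy of the forward weights, an arrangement long considered implausible in the brain¹. Lillicrap, Cownden, Tweed and Akerman² showed that fixed random feedback can serve instead. Their main theorem concerns a linear network $WA$ with target $T$ and error $E=T-WA$. It states that the dynamics $\dot W=EA^T$, $\dot A=BE$ drive $E$ to zero, provided that $B$ has independent columns and the initial weights satisfy $BW+W^TB^T=AA^T$.

Several of these assumptions have since been relaxed. Baldi, Sadowski and Lu treated one hidden layer from arbitrary initial weights, as well as deep chains of single neurons³. Girotti, Mitliagkas and Gidel analysed deep networks whose data, feedback and initial weights are simultaneously diagonal⁴. Other work describes the stationary points of narrow networks⁵, convergence in very wide ones⁶, and conserved quantities⁷˒⁸. These convergence results concern fully connected forward layers, in which every feedback connection from the output has a forward partner. Sparse connections have been tested in simulations²˒³˒⁹˒¹⁰, but we know of no characterization of the forward wiring on which the algorithm converges.

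Here we give one for linear networks with one hidden layer. The original rank condition says that $UB=I$ for some matrix $U$. We replace it by a condition on the matrices $U$ that the wiring permits, and prove a converse. The original theorem is the fully connected, squared-error case of our sufficient condition, which also needs no assumption on the initial weights.

## Results

**Symmetric alignment guarantees learning on sparse wiring.** We give each synapse its own learning rate and study

$$\dot W=\mu\circ(EA^T),\qquad \dot A=\nu\circ(BE).\tag{1}$$

Here $\circ$ is the entrywise product and $\mu,\nu$ are non-negative. An absent synapse has rate zero and weight zero. The error signal $E$ is the negative gradient of a smooth convex loss of $WA$ that attains its minimum (Methods). We call the first layer *dense* if all entries of $\nu$ equal one. In that case our condition reads

> **(S)** The output wiring admits a matrix $U$ such that $UB$ is symmetric and positive definite.

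Under (S), the weights stay bounded and the loss tends to its minimum from every initial state. Theorem 1 (Supplementary Note 1) proves this, together with a version for any depth in which all layers may be sparse.

**Removing three synapses can prevent learning.** The usual explanation of feedback alignment is soft alignment², meaning $e^TWBe>0$. It is natural to expect convergence whenever the wiring allows this inequality for all $e\neq0$, but that is false. Take five inputs, three hidden neurons, three outputs and

$$B=\begin{pmatrix}1&0&1\\1&1&0\\0&1&1\end{pmatrix}.\tag{2}$$

Use the original equations, but delete the synapses $W_{12}$, $W_{23}$ and $W_{31}$. The feedback is invertible, every target is representable and soft alignment is possible. Yet for a suitable target and initial state, $\|E\|^2\to15$ (Supplementary Note 2). The hidden weights spiral outwards, and their rotation cancels, to leading order, the correlation from which the output synapses would learn.

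**The wiring criterion is exact.** This cancellation is described by a matrix that we call an *obstruction*. Consider one hidden layer with any wiring and any $B$, and allow inputs to be duplicated. The time-averaged loss tends to its minimum for all tasks and initial states exactly when no obstruction exists (Theorem 2, Supplementary Note 3). For a dense first layer and almost every $B$, this is equivalent to (S), and to convergence without averaging.

**Random feedback has a sharp fan-in threshold.** Let the first layer be dense, and let each of $n$ outputs read its own $\alpha n$ hidden neurons with Gaussian feedback. Theorem 3 (Supplementary Note 4) shows that the following hold with probability tending to one.

| Fan-in | Soft alignment possible | Outcome |
|---|---|---|
| $\alpha<1/4$ | no | Some target is never learned from zero weights |
| $1/4<\alpha<3/4$ | yes | Learning fails for some task and initial state |
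| $\alpha>3/4$ | yes | Learning succeeds for every task and initial state |

In the middle range the failing task is a regression with partially labelled examples. If each output also reads two hidden neurons of its own that receive no feedback, failure occurs for the original squared error with white inputs.

## Discussion

Feedback alignment does not need forward and backward weights to match. A guarantee covering all tasks does, for generic feedback and a dense first layer, need a weaker symmetry: the loop $UB$ from errors back to outputs must be able to become symmetric and positive definite. Full connectivity hides this requirement, because any $B$ with independent columns then meets it.

A similar symmetry hypothesis is familiar as a sufficient condition in multivariable adaptive control¹¹. Our Lyapunov function borrows that field's device of weighting parameter errors by inverse learning rates. It is also related to the conservation laws of refs 2, 7 and 8. The constants $1/4$ and $3/4$ are limits of normalized statistical dimensions¹² of two matrix cones.

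The converse results have limits. They exhibit failing trajectories, but do not show that failure is typical. The general converse uses a quadratic loss that may be singular and may couple the outputs. We do not know whether $3/4$ remains the threshold for the original squared error when every hidden neuron receives feedback. For deeper networks we prove only sufficiency, and we do not treat nonlinear neurons.

## Methods

**Notation.** There are $n$ outputs and $n_h$ hidden neurons. We use the Frobenius inner product and norm, write $\operatorname{sym}Y=(Y+Y^T)/2$, and denote the conjugate transpose by $\dagger$. The terms positive definite ($\succ0$) and positive semidefinite ($\succeq0$) include symmetry, or Hermitian symmetry for complex matrices. Let $\mathcal W$ be the space of matrices that vanish wherever $\mu$ does, with inner product $\langle U,U'\rangle_\mu=\sum_{\mu_{kj}>0}U_{kj}U'_{kj}/\mu_{kj}$. The first equation in (1) is equivalent to

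$$\langle U,\dot W\rangle_\mu=\langle UA,E\rangle\qquad\text{for all }U\in\mathcal W.\tag{3}$$

**Tasks.** A *task* is a convex loss $\mathcal L(P)$ of the end-to-end matrix $P$, with $\beta$-Lipschitz gradient for some $\beta$. We assume that it attains its minimum at some $T$, and normalize that minimum to zero. The error signal is $E=-\nabla\mathcal L(P)$. Convexity and smoothness give

$$\langle T-P,E\rangle\ge\mathcal L,\qquad\|E\|^2\le2\beta\mathcal L.\tag{4}$$

A *standard task* has $\mathcal L=\frac12\|T-P\|^2$, as in ref. 2. A *partially labelled task* has $\mathcal L=\frac12\sum_k(T-P)_k\Sigma_k(T-P)_k^T$, where $k$ indexes rows and $\Sigma_k\succ0$. It arises when each output is taught on its own distribution of inputs.

**Architectures.** Two inputs have the same *type* if their columns of $\nu$ agree. Let $D_1,\dots,D_p$ be the diagonal matrices formed from the distinct columns. An *architecture* is a list $(\mu,D_1,\dots,D_p,B)$, and its tasks may have any number of inputs of each type. Define

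$$\iota(U)=\operatorname{diag}(UD_1B,\dots,UD_pB),\qquad\mathcal U=\iota(\mathcal W).\tag{5}$$

In general, (S) means that $\mathcal U$ contains a positive definite matrix. For a dense first layer, $\iota(U)=UB$. Adjoints of maps on $\mathcal W$ refer to $\langle\cdot,\cdot\rangle_\mu$.

**Invariant manifolds.** Suppose a $C^{k+1}$ field $(\dot u,\dot v)=(f,g)$, with $k\ge1$ finite, has an equilibrium where $Df=0$ and all eigenvalues of $\partial_vg$ have negative real part. The centre manifold theorem¹³ gives a local $C^k$ graph $v=h(u)$ through the equilibrium to which the field is tangent.

Every equilibrium of a $C^2$ field also has a local stable manifold¹³. It is tangent to the generalized eigenspaces whose eigenvalues have negative real part. Orbits that start on it close to the equilibrium stay close and converge to the equilibrium.

**Gaussian inequalities.** Let $\Psi,\Psi'$ be centred Gaussian processes on a product of finite sets. Suppose $\mathbb E\Psi_{a,b}\Psi_{a',b'}\ge\mathbb E\Psi'_{a,b}\Psi'_{a',b'}$ always, with equality when $a=a'$. Gordon's theorem¹⁴ says that $\min_a\max_b\Psi$ stochastically dominates $\min_a\max_b\Psi'$. Taking finer nets extends this to continuous processes on compact sets.

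We also use Gaussian concentration¹⁵: a 1-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $s$ with probability at most $2e^{-s^2/2}$.

## References

1. Grossberg, S. Competitive learning: from interactive activation to adaptive resonance. *Cogn. Sci.* **11**, 23–63 (1987).
2. Lillicrap, T. P., Cownden, D., Tweed, D. B. & Akerman, C. J. Random synaptic feedback weights support error backpropagation for deep learning. *Nat. Commun.* **7**, 13276 (2016).
3. Baldi, P., Sadowski, P. & Lu, Z. Learning in the machine: random backpropagation and the deep learning channel. *Artif. Intell.* **260**, 1–35 (2018).
4. Girotti, M., Mitliagkas, I. & Gidel, G. Convergence analysis and implicit regularization of feedback alignment for deep linear networks. arXiv:2110.10815 (2021).
5. Garg, S. & Vempala, S. S. How and when random feedback works: a case study of low-rank matrix factorization. arXiv:2111.08706 (2021).
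6. Song, G., Xu, R. & Lafferty, J. Convergence and alignment of gradient descent with random backpropagation weights. arXiv:2106.06044 (2021).
7. Robertson, Z. & Koyejo, O. Implicit regularization in feedback alignment learning mechanisms for neural networks. arXiv:2306.01870 (2023).
8. Boeshertz, G., Pascanu, R. & Clopath, C. Overcoming rank collapse in feedback alignment. arXiv:2606.11123 (2026).
9. Guerguiev, J., Lillicrap, T. P. & Richards, B. A. Towards deep learning with segregated dendrites. *eLife* **6**, e22901 (2017).
10. Crafton, B., Parihar, A., Gebhardt, E. & Raychowdhury, A. Direct feedback alignment with sparse connections for local learning. arXiv:1903.02083 (2019).
11. Ioannou, P. A. & Sun, J. *Robust Adaptive Control* (Prentice Hall, 1996).
12. Amelunxen, D., Lotz, M., McCoy, M. B. & Tropp, J. A. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference* **3**, 224–294 (2014).
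13. Kelley, A. The stable, center-stable, center, center-unstable, unstable manifolds. *J. Differ. Equ.* **3**, 546–570 (1967).
14. Gordon, Y. Some inequalities for Gaussian processes and applications. *Isr. J. Math.* **50**, 265–289 (1985).
15. Boucheron, S., Lugosi, G. & Massart, P. *Concentration Inequalities* (Oxford Univ. Press, 2013).
16. Nøkland, A. Direct feedback alignment provides learning in deep neural networks. In *Advances in Neural Information Processing Systems* **29** (2016).
17. Bochnak, J., Coste, M. & Roy, M.-F. *Real Algebraic Geometry* (Springer, 1998).
18. Dhifallah, O. & Lu, Y. M. On the inherent regularization effects of noise injection during training. In *International Conference on Machine Learning* (2021).
19. Akhtiamov, D. *et al.* A novel Gaussian min-max theorem and its applications. arXiv:2402.07356 (2024).

## Supplementary Note 1. A sufficient condition on the wiring (Proof #1)

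We work with $L\ge2$ weight matrices. Put $H_l=W_l\cdots W_1$, $H_0=I$ and $P=H_L$. The dynamics are

$$\dot W_l=\mu_l\circ(B_lEH_{l-1}^T),\qquad B_L=I.\tag{6}$$

The matrix $B_l$ carries the error to layer $l$. It may be a product of layerwise feedback matrices² or a direct projection¹⁶. Let $D_{l,i}$ be the diagonal matrix formed from column $i$ of $\mu_l$.

**Theorem 1.** *Assume that*

*(a) the output wiring admits a matrix $U$ with $\Lambda_i:=UD_{L-1,i}B_{L-1}\succ0$ for every $i$;*

*(b) $D_{l,i}B_l$ has rank $n$ for every $l\le L-2$ and every $i$.*

*Then, for every task and every initial state, the solution of (6) exists for all $t\ge0$ and is bounded. Moreover $\int_0^\infty\mathcal L\,dt<\infty$ and $\mathcal L\to0$.*

For $L=2$, condition (b) is empty and (a) is (S). Taking unit rates and $U=B^+$ recovers Theorem 1 of ref. 2 without its restriction on the initial weights. Condition (b) asks that each lower neuron project to neurons whose feedback vectors span $\mathbb R^n$.

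*Proof.* Set $B_0=T^T$. By (b), for $l\le L-2$ we can solve $B_l^TW_l^*=B_{l-1}^T$ column by column, with $W_l^*$ supported on the wiring. Let $Q=UW_{L-1}-B_{L-2}^T$. Its columns satisfy $\dot Q_i=\Lambda_i(EH_{L-2}^T)_i$. Define

$$V=\tfrac12\|W_L-U\|_{\mu_L}^2+\tfrac12\sum_iQ_i^T\Lambda_i^{-1}Q_i+\tfrac12\sum_{l\le L-2}\|W_l-W_l^*\|_{\mu_l}^2 .$$

The three terms have derivatives

$$\langle P-UH_{L-1},E\rangle,\qquad\langle UH_{L-1}-B_{L-2}^TH_{L-2},E\rangle,\qquad\sum_{l\le L-2}\langle B_l^TH_l-B_{l-1}^TH_{l-1},E\rangle,$$

where the second uses the symmetry of $\Lambda_i$. The sum telescopes, and (4) gives

$$\dot V=\langle P-T,E\rangle\le-\mathcal L.\tag{7}$$

Hence $Q$ and all $W_l$ with $l\ne L-1$ are bounded. So is $W_{L-1}$, because

$$\big(W_{L-1}-W_{L-1}(0)\big)_i=D_{L-1,i}B_{L-1}\Lambda_i^{-1}\big(Q_i-Q_i(0)\big).\tag{8}$$

The solution is therefore global, and $\int_0^\infty\mathcal L\,dt\le V(0)$. The loss is non-negative and integrable and has bounded time derivative, so it tends to zero. ∎

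The argument also covers the online rule with a constant step $\eta$. For an input $x$ in a fixed ball, put $e=(T-P)x$ and take an Euler step of (6) with $E=ex^T$. The step preserves (8). The equality in (7) holds for any matrix $E$, and $V$ is quadratic, so $\Delta V\le(-\eta+K\eta^2)\|e\|^2$. The constant $K$ is uniform on the bounded set where (8) holds and $V\le V(0)$. For $\eta\le1/(2K)$, induction gives $\sum_t\|e_t\|^2\le2V(0)/\eta$.

As an application, consider the linear version of the sparse experiment in ref. 2. The first layer is dense, each entry of $W$ and $B$ is kept independently with probability $1/2$, and the kept entries of $B$ have independent densities. Split the hidden layer into $n$ groups of size at least $\lfloor n_h/n\rfloor$.

Suppose that, for every $k$ and $l$, group $l$ contains a neuron that projects to output $k$ and receives error $l$. For each $k$, the determinant of these $n$ feedback vectors is a non-zero polynomial in the kept entries. So almost surely $\mathcal U=\mathbb R^{n\times n}$. Thus (S) fails with probability at most $n^2(3/4)^{\lfloor n_h/n\rfloor}$, which is below $10^{-10}$ for $n=10$ and $n_h=1000$.

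## Supplementary Note 2. Spiralling solutions with persistent error

We identify a pair $(x,y)\in\mathbb R^{r\times r}\times\mathbb C^{r\times c}$ with the real matrix $(x,\operatorname{Re}y,\operatorname{Im}y)$. Then $(x,y)(x',y')^T=xx'^T+\operatorname{Re}(yy'^\dagger)$. Our counterexamples reduce to the system

$$\dot x=T_0-Mx,\quad\dot y=-\mathcal Q(My+N),\quad\dot N=\mathcal P\dot y,\quad\dot M=\mathcal R\big(\dot xx^T+\operatorname{Re}(\dot yy^\dagger)\big).\tag{9}$$

Here $\mathcal R$ is a positive semidefinite operator on $\mathbb R^{r\times r}$ with range $\mathcal V$. The operator $\mathcal Q$ on $\mathbb C^{r\times c}$ is positive definite, and $\mathcal P$ is the orthogonal projection onto a complex subspace $\mathcal N$. We require $M\in\mathcal V$ and $N\in\mathcal N$.

For instance, take a dense first layer, the standard task $T=(T_0,0)$, and weights of the form $A=B(x,y)$. By (3), the variables $x$, $y$ and $M=WB$ obey (9) with $\mathcal R=\iota\iota^*$, $\mathcal Q=I$ and $\mathcal N=0$, and $E=(\dot x,\dot y)$. Conversely, a solution of (9) gives a solution of (1): choose an initial $W$ with $WB=M$ and integrate (3).

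**Lemma 1.** *Let $\lambda=1+\mathrm i\omega$ with $\omega$ real. Suppose that an invertible $x_*$, a matrix $y_*$, and matrices $M_*\in\mathcal V$, $N_*\in\mathcal N$ satisfy*

$$x_*x_*^T+\operatorname{Re}(\lambda y_*y_*^\dagger)\perp\mathcal V,\qquad-\mathcal Q(M_*y_*+N_*)=\lambda y_*,\qquad\mathcal Py_*=0.\tag{10}$$

*Then, for $T_0=(I+M_*)x_*$, system (9) has a solution on some interval $[t_0,\infty)$ with $\dot x\to x_*$ and $t^{-\mathrm i\omega}\dot y\to\lambda y_*$.*

*Proof.* Substitute $x=t\xi$, $y=t^\lambda\chi$, $N=t^{\mathrm i\omega}\zeta$, $M=m/t$ and $\epsilon=1/t$. Put $a=T_0-m\xi$ and $b=-\mathcal Q(m\chi+\zeta)$, so that $\dot x=a$ and $\dot y=t^{\mathrm i\omega}b$. The system becomes

$$\begin{gathered}\dot\xi=\epsilon(a-\xi),\qquad\dot\chi=\epsilon(b-\lambda\chi),\qquad\dot\epsilon=-\epsilon^2,\\ \dot\zeta=\mathcal Pb-\mathrm i\omega\epsilon\zeta,\qquad\epsilon^2\dot m=\mathcal R\big(a\xi^T+\operatorname{Re}(b\chi^\dagger)\big)+\epsilon^3m.\end{gathered}\tag{11}$$

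At $(\xi,\chi,\epsilon,\zeta,m)=(x_*,y_*,0,N_*,M_*)$ we have $a=x_*$ and $b=\lambda y_*$, and every right-hand side vanishes.

Vary $m$ and $\zeta$ at this point. Let $w=\delta m\,y_*+\delta\zeta$, so that $\delta a=-\delta m\,x_*$ and $\delta b=-\mathcal Qw$. With $K=\delta a\,x_*^T+\operatorname{Re}(\delta b\,y_*^\dagger)$,

$$\langle\delta m,K\rangle+\operatorname{Re}\langle\delta\zeta,\delta b\rangle=-\|\delta m\,x_*\|^2-\langle w,\mathcal Qw\rangle.\tag{12}$$

Since $x_*$ is invertible, this is negative unless both variations vanish. We now eliminate $m$, and then $\zeta$.

First, multiply the vector field (11) by $\epsilon^2$. The result is polynomial, and all components other than the $m$-component have zero derivative at the equilibrium. By (12) with $\delta\zeta=0$, the map $\delta m\mapsto\mathcal RK$ is negative definite on $\mathcal V$ for the inner product $\langle\cdot,(\mathcal R|_{\mathcal V})^{-1}\cdot\rangle$. There is therefore a centre manifold $m=h(\xi,\chi,\epsilon,\zeta)$, of any prescribed finite smoothness. At its points with $\epsilon=0$ the field has only an $m$-component, so tangency forces $\mathcal R(a\xi^T+\operatorname{Re}(b\chi^\dagger))=0$.

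Second, substitute $m=h$ into the first four equations of (11). The first three right-hand sides have zero derivative at the equilibrium, since each is a product of two vanishing factors. A variation $\delta\zeta$ induces a variation $\delta m$ with $\mathcal RK=0$, and hence $\langle\delta m,K\rangle=0$. Then (12) gives $\operatorname{Re}\langle\delta\zeta,\mathcal P\delta b\rangle<0$ for $\delta\zeta\neq0$. So there is a second centre manifold $\zeta=h_2(\xi,\chi,\epsilon)$, which we may take to be $C^2$.

Finally, on this manifold divide the remaining field by $\epsilon$:

$$\xi'=a-\xi,\qquad\chi'=b-\lambda\chi,\qquad\epsilon'=-\epsilon.$$

At the equilibrium $(x_*,y_*,0)$, the coordinate $\epsilon$ is a left eigenvector of the linearization with eigenvalue $-1$. It therefore does not vanish on the stable subspace. Hence the stable manifold contains points with $\epsilon>0$ arbitrarily near the equilibrium. The orbit of such a point stays in the domains of $h$ and $h_2$ and converges to the equilibrium. Parametrized by $t=1/\epsilon$, it solves (11), with $a\to x_*$ and $b\to\lambda y_*$. ∎

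We can now verify the example (2). Let

$$\Omega=\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix},\qquad\Pi=I-\tfrac13\mathbf 1\mathbf 1^T.$$

A matrix lies in $\mathcal U$ exactly when each of its rows is orthogonal to the corresponding row of $I+\Omega$. In particular $I-\Omega/2\in\mathcal U$, so soft alignment is possible.

Let $y_*$ be a unit vector with $\Omega y_*=\mathrm i\sqrt3\,y_*$, so that $y_*y_*^\dagger=\frac12(\Pi-\mathrm i\Omega/\sqrt3)$. Take

$$\omega=2\sqrt3,\qquad x_*=(I-\Pi/2)^{1/2},\qquad M_*=-I-2\Omega+5\,\mathbf 1\mathbf 1^T.$$

Then $M_*\in\mathcal U$ and $M_*y_*=-\lambda y_*$, and the first matrix in (10) equals $I+\Omega$. Lemma 1 gives a trajectory with $\|E\|^2\to\|x_*\|^2+|\lambda|^2=15$.

## Supplementary Note 3. An exact criterion for convergence (Proof #2)

An *obstruction* is a non-zero block-diagonal matrix $Y=\operatorname{diag}(Y_1,\dots,Y_p)$, orthogonal to $\mathcal U$, such that

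$$v^TYv\ge0\ \text{ for all }v,\quad\text{with equality only if }Yv=0.\tag{13}$$

**Theorem 2.** *For any architecture with one hidden layer, the following are equivalent.*

*(i) There is no obstruction.*

*(ii) For every task and every initial state, $t^{-1}\int_0^t\mathcal L\to0$ under (1).*

*If an obstruction exists, there are a quadratic task and an initial state for which $\mathcal L$ has a positive limit.*

*If the first layer is dense, then for each $\mu$ and Lebesgue-almost every $B$, conditions (i) and (ii) are also equivalent to (S), and to $\mathcal L\to0$ for every task and initial state.*

Some reciprocity is always required. If no hidden neuron both projects to output $k$ and receives error $k$, then $e_ke_k^T$, placed in any block, is an obstruction.

*Proof.* We begin with a form of separation.

**Lemma 2.** *Let $\mathcal V$ be a subspace of real square matrices.*

*(a) $\mathcal V$ contains a positive definite matrix if and only if no $Y\in\mathcal V^\perp$ has $0\ne\operatorname{sym}Y\succeq0$.*

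*(b) Some $Y\in\mathcal V^\perp$ has $\operatorname{sym}Y\succ0$ if and only if $\mathcal V$ contains no non-zero positive semidefinite matrix.*

The symmetric elements of $\mathcal V$ and the space $\operatorname{sym}(\mathcal V^\perp)$ are orthogonal complements among symmetric matrices. By the separating hyperplane theorem, one of two such complements misses the open positive definite cone exactly when the other contains a non-zero positive semidefinite matrix. This proves both parts.

*No obstruction implies (ii).* Let $X(t)=\int_0^tE$ and $J(t)=\int_0^t\mathcal L$. Taking $U=W$ in (3) and using (4) gives

$$\tfrac12\|W(t)\|_\mu^2+J(t)\le\tfrac12\|W(0)\|_\mu^2+\langle T,X(t)\rangle.\tag{14}$$

Also $\|X(t)\|^2\le2\beta tJ(t)$. Hence $J$, $\|X\|$ and $\|W\|^2$ are all $O(1+t)$. Write a superscript $q$ for the columns of type $q$. Then $A^q=A^q(0)+D_qBX^q$, so the solution is global.

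Suppose that $J(t)/t\not\to0$. By (14) there are $\delta>0$ and times $t_j\to\infty$ with $\|X(t_j)\|\ge\delta t_j$. Define $\xi_j(s)=X(t_js)/t_j$ on $[0,1]$. These paths start at zero, and

$$\int_0^1\|\dot\xi_j\|^2\le2\beta J(t_j)/t_j=O(1).$$

Along a subsequence, $\xi_j\to\xi$ uniformly and $\dot\xi_j\to\dot\xi$ weakly in $L^2$. The limit has $\xi(0)=0$ and $\|\xi(1)\|\ge\delta$.

Integrating (3) for a fixed $U\in\mathcal W$ gives

$$\langle U,W(t_js)-W(0)\rangle_\mu-\langle UA(0),X(t_js)\rangle=t_j^2\sum_q\Big\langle UD_qB,\int_0^s\dot\xi_j^q(\xi_j^q)^T\Big\rangle .$$

The left side is $O(t_j)$. Dividing by $t_j^2$ and passing to the limit shows that the sum vanishes for $\xi$, for every $s$. So the block-diagonal matrix $Y$ with blocks

$$Y_q=\int_0^1\!\!\int_0^s\dot\xi^q(\sigma)\,\xi^q(\sigma)^T\,d\sigma\,ds$$

is orthogonal to $\mathcal U$. Moreover $\operatorname{sym}Y_q=\frac12\int_0^1\xi^q(\xi^q)^T\succeq0$, and these blocks are not all zero. If $v^TY_qv=0$, then $(\xi^q)^Tv\equiv0$, and so $Y_qv=0$. Thus $Y$ is an obstruction, contrary to (i).

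*An obstruction produces failure.* Write an obstruction as $Y=G+\Omega$, with $G$ symmetric and $\Omega$ antisymmetric. By (13), $G\succeq0$, and $\ker G$ is annihilated by both $Y$ and $Y^T$. In particular $G\neq0$.

We use equally many inputs of each type, and write $\widehat X$ for the vertical stack of the blocks $X^q$. Weights of the form $A^q=D_qBX^q$ keep this form, with $\dot X=E$. They satisfy $\widehat{UA}=\iota(U)\widehat X$.

Suppose first that $G\perp\mathcal U$. Take the standard task with $\widehat T=G^{1/2}$. Then $W\equiv0$, $X=tT$ is a solution, since the right side of (3) equals $t\langle\iota(U),G\rangle=0$. Along it the loss is a positive constant.

Otherwise some matrix $U_0\in\mathcal W$ with a single non-zero entry has $g:=\langle\iota(U_0),G\rangle>0$. Let the $r$ columns of $O$ be an orthonormal basis of the range of $G$, chosen block by block. Put $\kappa(U)=O^T\iota(U)O$ and $\mathcal V=\kappa(\mathcal W)$. Replace $G$ and $\Omega$ by $O^TGO$ and $O^T\Omega O$. Now $G\succ0$ and $G+\Omega\perp\mathcal V$.

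The matrix $M_*=\kappa(U_0)$ is block diagonal, with blocks of rank at most one. It is not symmetric, because $\langle M_*,\Omega\rangle=-g\ne0$. A non-symmetric matrix of rank one has an indefinite symmetric part, so $\operatorname{sym}M_*$ is indefinite. Hence there is a matrix $\Gamma_0$ with $0\prec\Gamma_0\prec G$ and $\langle M_*,\Gamma_0\rangle=0$. Put $\Gamma=\Gamma_0-G/\omega^2$. For large $\omega$ there are invertible square matrices $x_*,y_*$ with

$$x_*x_*^T=G-\Gamma,\qquad y_*y_*^\dagger=\Gamma-\mathrm i\Omega/\omega.\tag{15}$$

The first matrix in (10) then equals $G+\Omega$, as required. Furthermore,

$$\operatorname{tr}(M_*y_*y_*^\dagger)=-g/\omega^2-\mathrm ig/\omega=-\lambda g/\omega^2 .$$

Regard $u=-M_*y_*$ and $v=\lambda y_*$ as complex vectors. The last identity says that $v^\dagger u=g|\lambda|^2/\omega^2>0$. Therefore the BFGS formula

$$\mathcal Q=I-\frac{uu^\dagger}{u^\dagger u}+\frac{vv^\dagger}{v^\dagger u}\tag{16}$$

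defines a positive definite operator with $\mathcal Qu=v$. All of (10) now holds with $\mathcal N=0$.

To realize this in the network, take $3r$ inputs of each type. Write $O^T\widehat P=(P_0,P_1)$ as a real and complex pair, set $T_0=(I+M_*)x_*$, and use the quadratic task

$$\mathcal L=\tfrac12\|T_0-P_0\|^2+\tfrac12\langle P_1,\mathcal QP_1\rangle .$$

The columns of $\widehat E$ lie in the range of $O$, so the form $\widehat X=O(x,y)$ is preserved. By (3), the variables $x$, $y$ and $M=\kappa(W)$ obey (9) with $\mathcal R=\kappa\kappa^*$. Start the network on the solution given by Lemma 1. Then

$$\mathcal L\to\tfrac12\|x_*\|^2+\tfrac12v^\dagger u>0,$$

so (ii) fails.

*Generic feedback.* Let the first layer be dense, and let $\mathcal B$ be the set of $B$ with no obstruction. This set is defined by polynomial inequalities and quantifiers. It is therefore semialgebraic, and its boundary has measure zero¹⁷.

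Suppose that $B\in\mathcal B$ violates (S). Lemma 2(a) gives $Y\neq0$ with $\operatorname{sym}Y\succeq0$ and $Y\perp\mathcal U$. Orthogonality means that $YB^T$ vanishes on the output wiring. For small $\epsilon>0$ put

$$Y_\epsilon=Y+\epsilon YY^T,\qquad B_\epsilon=B(I+\epsilon Y)^{-1}.$$

Then $Y_\epsilon B_\epsilon^T=YB^T$ and $v^TY_\epsilon v=v^TYv+\epsilon\|Y^Tv\|^2\ge0$. Equality forces $Y^Tv=0$ and $(Y+Y^T)v=0$, and hence $Y_\epsilon v=0$. So $Y_\epsilon$ is an obstruction for $B_\epsilon$, and $B$ lies on the boundary of $\mathcal B$.

For almost every $B$, therefore, (i) implies (S). By Theorem 1, (S) implies $\mathcal L\to0$ for every task and initial state, which implies (ii). ∎

## Supplementary Note 4. The threshold for Gaussian feedback (Proof #3)

Let the first layer be dense and let all existing synapses have rate one. Divide the hidden layer into $n$ disjoint groups, with output $k$ reading exactly group $k$. In each group, $f=\lfloor\alpha n\rfloor$ neurons have independent standard Gaussian rows of $B$. Any further neurons have zero rows, and we call them *spare*. Once $f\ge1$, this network can represent every linear map.

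**Theorem 3.** *Fix $\alpha>0$. Each statement below holds with probability tending to one as $n\to\infty$.*

*(a) If $\alpha>3/4$, then (S) holds, so $\mathcal L\to0$ for every task and initial state.*

*(b) If $\alpha<3/4$, then $\mathcal L$ has a positive limit for some partially labelled task and initial state. If each group has at least two spare neurons, this also happens for a standard task.*

*(c) If $\alpha<1/4$, there is a standard task for which $E\equiv T\neq0$ from zero weights, and no $U\in\mathcal W$ has $\operatorname{sym}(UB)\succ0$.*

*(d) If $\alpha>1/4$, some $U\in\mathcal W$ has $\operatorname{sym}(UB)\succ0$.*

Adding output synapses only enlarges $\mathcal U$. Part (a) therefore also holds for any output wiring that contains this one.

*Proof.* In this note a subscript $k$ on a square matrix denotes its $k$th row. Define the cones $\mathcal C_1=\{Y:Y\succeq0\}$ and $\mathcal C_2=\{Y:\operatorname{sym}Y\succeq0\}$ in $\mathbb R^{n\times n}$, and set $\theta_1=1/4$, $\theta_2=3/4$.

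**Lemma 3.** *Let $Z^1,\dots,Z^n$ be independent standard Gaussian $d\times n$ matrices, where $d/n\to\theta>\theta_j$. With probability tending to one, no non-zero $Y\in\mathcal C_j$ satisfies $Z^kY_k^T=0$ for all $k$.*

We use the blockwise comparison of refs 18 and 19. Let $Y$ range over $\mathcal C_j$ with $\sum_k\|Y_k\|=1$, and let $u_1,\dots,u_n$ range over unit vectors in $\mathbb R^d$. Take independent standard Gaussian $\gamma_k\in\mathbb R$, $h_k\in\mathbb R^d$ and $F\in\mathbb R^{n\times n}$, and set

$$\Psi_{Y,u}=\sum_k\big(u_k^TZ^kY_k^T+\gamma_k\|Y_k\|\big),\qquad\Psi'_{Y,u}=\sum_k\|Y_k\|\,h_k^Tu_k-\langle F,Y\rangle .$$

The covariance of $\Psi$ minus that of $\Psi'$ is

$$\sum_k(1-u_k\cdot u_k')\big(\|Y_k\|\|Y_k'\|-Y_k\cdot Y_k'\big).$$

This is non-negative and vanishes when $Y=Y'$, so Gordon's theorem applies.

Let $R$ be the nearest point to $F$ in $\mathcal C_j$. Then $\langle F,Y\rangle\le\langle R,Y\rangle$ on $\mathcal C_j$, and hence

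$$\min_Y\max_u\Psi'\ge\min_k\|h_k\|-\max_k\|R_k\|.$$

For $j=1$, $R$ is the positive part of $\operatorname{sym}F$. Sign symmetry gives $\mathbb E\|R\|^2=n(n+1)/4$. For $j=2$, $R$ also includes the antisymmetric part of $F$, which adds $n(n-1)/2$. By permutation symmetry, $\mathbb E\|R_k\|^2=\theta_jn+O(1)$ for every $k$.

Projection onto a convex set is 1-Lipschitz. Gaussian concentration and a union bound now show that, with probability tending to one,

$$\min_Y\max_u\Psi'\ge\big(\sqrt\theta-\sqrt{\theta_j}-o(1)\big)\sqrt n .$$

By Gordon's theorem the same holds for $\Psi$. A normalized $Y$ with all $Z^kY_k^T=0$ would give $\min\max\Psi\le\max_k\gamma_k$. This maximum is $O(\sqrt{\log n})$ with probability tending to one, which proves Lemma 3.

Let $V_k$ be the span of the feedback rows in group $k$. Then

$$\mathcal U=\{M:M_k\in V_k\ \text{for all }k\},\qquad\mathcal U^\perp=\{Y:Y_k\perp V_k\ \text{for all }k\}.$$

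Lemma 3 applies to $\mathcal U^\perp$ with $\theta=\alpha$. For $\alpha<1$, the $V_k$ are distributed as the kernels of independent Gaussian $(n-f)\times n$ matrices. So it also applies to $\mathcal U$, with $\theta=1-\alpha$. We work on the resulting events.

*Parts (a), (c) and (d).* For $\alpha>3/4$ we have $\mathcal U^\perp\cap\mathcal C_2=\{0\}$, and Lemma 2(a) gives (S). For $\alpha>1/4$ we have $\mathcal U^\perp\cap\mathcal C_1=\{0\}$, and Lemma 2(b) with $\mathcal V=\mathcal U^\perp$ gives (d).

For $\alpha<1/4$ we have $\mathcal U\cap\mathcal C_2=\{0\}$, which excludes soft alignment. Lemma 2(a) with $\mathcal V=\mathcal U^\perp$ gives $G\succ0$ orthogonal to $\mathcal U$. As in Proof #2, the target $T=G^{1/2}$ leaves $W\equiv0$.

*Part (b).* Here $\mathcal U\cap\mathcal C_1=\{0\}$. Lemma 2(b) gives $Y=G+\Omega\in\mathcal U^\perp$ with $G\succ0$ and $\Omega$ antisymmetric. For large $n$ we have $2\le f<n$.

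We may assume that $G_k\not\perp V_k$ for every $k$. To see this, fix $l\ne k$. Almost surely $e_l\not\perp V_k$, and some $w\perp V_l$ has $w_k\ne0$. Then $e_lw^T\in\mathcal U^\perp$, and the $k$th row of its symmetric part is $w_ke_l^T/2$. So the unwanted matrices form finitely many proper subspaces of $\mathcal U^\perp$, which a small perturbation of $Y$ avoids.

Next choose $\Gamma$ with $0\prec\Gamma\prec G$ such that, for every $k$, the projections of $\Gamma_k$ and $G_k$ onto $V_k$ are linearly independent. Since $\dim V_k\ge2$, this again excludes only finitely many proper subspaces. Take $\omega$ large and define $x_*,y_*$ by (15). Choose the rows $m_k\in V_k$ of $M_*$ to solve

$$m_k\cdot\Gamma_k=-\Gamma_{kk},\qquad m_k\cdot G_k=\omega^2\Gamma_{kk}.$$

Because $m_k\cdot\Omega_k=-m_k\cdot G_k$, we obtain $(M_*y_*y_*^\dagger)_{kk}=-\lambda\Gamma_{kk}$. The rows of $u=-M_*y_*$ and $v=\lambda y_*$ therefore satisfy

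$$u_kv_k^\dagger=v_kv_k^\dagger=|\lambda|^2\Gamma_{kk}>0.\tag{17}$$

Take $3n$ inputs and the target $T=((I+M_*)x_*,0)$. By (17), formula (16) can be applied to each row separately. This gives a positive definite $\mathcal Q$ that acts row by row and sends $u$ to $v$. The quadratic loss of Proof #2, with $O=I$, is then a partially labelled task. Lemma 1 with $\mathcal N=0$ proves the first claim.

For the standard task, take $\mathcal Q=I$ and $N_*=u-v$. Let $z_k$ be the $k$th row of $N_*$ scaled to unit length, or zero if that row vanishes. Let $\mathcal N$ consist of the matrices whose $k$th row is a complex multiple of $z_k$ for every $k$. By (17), $v\perp\mathcal N$, so all of (10) holds.

Give the neurons with feedback the corresponding rows of $B(x,y)$ as input weights. Give two spare neurons in group $k$ the input weights $(0,z_k)$ and $(0,\mathrm iz_k)$, and give any other spare neurons zero weights. The input weights of spare neurons never change. If the two have output weights $w_k,w_k'$, they contribute $N_k=(w_k+\mathrm iw_k')z_k$ to the complex part of output $k$. Equation (1) gives

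$$\dot N_k=(\dot y_kz_k^\dagger)z_k,$$

which is $\dot N=\mathcal P\dot y$. The network therefore realizes (9), with $M=WB$ and $E=(\dot x,\dot y)$. Lemma 1 provides an initial state from which $\|E\|^2\to\|x_*\|^2+\|v\|^2>0$. ∎
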